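# Exact Inference with Positive Evidence in DL-Lite Bayesian Networks: Number Restrictions Are Tractable up to Three and #P-Hard from Four

Claude

*Autonomous unpublished manuscript*

**Abstract.** Mauá and Cozman proved that DL-Lite Bayesian networks admit polynomial-time exact inference when evidence is positive. We determine how far this result extends to number restrictions. Suppose roles carry numbers up to $p\ge1$ and inverse roles carry numbers up to $q\ge1$. If $\min(p,q)\le2$ or $p=q=3$, inference with positive evidence remains polynomial, with the network as part of the input. In every other case it is #P-hard, already for a fixed network with one role and any fixed rational probability in $(0,1)$. Under #ETH it then requires time exponential in the domain size. This is one case of a dichotomy that covers all finite and cofinite counting conditions, together with bounds on the number of negative role assignments per individual. We also show that counting edge covers is #P-hard in complete bipartite graphs from which at most three edges per node have been deleted.

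## 1 Introduction

Efficient inference in relational probabilistic models usually depends on individuals being interchangeable. Observations about binary relations destroy this symmetry, and in general they make inference #P-hard [16]. The DL-Lite Bayesian networks of Mauá and Cozman [9] are a notable exception: one may assert any set of role groundings to be true and still compute probabilities in polynomial time. Their paper asks whether other members of the DL-Lite family [2] behave in the same way. It also observes that negative role assignments break the symmetries used by its algorithm.

In this paper we answer the question for *number restrictions*, the construct with which DL-Lite expresses the multiplicities of ER and UML diagrams. Consider the network

$$\mathsf{Busy}\equiv(\ge4\ \mathsf{reviews}),\qquad \mathsf{Vetted}\equiv(\ge3\ \mathsf{reviews}^-),\qquad \mathbb P(\mathsf{reviews})=1/2 .$$

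We show that computing the probability of positive evidence in this network is #P-hard. If the 4 is replaced by 3, or the 3 by 2, the problem becomes polynomial.

Our main result is a dichotomy in four parameters. Two of them bound the numbers used with a role and with its inverse, and two bound the negative role assignments per individual. The boundary has a simple explanation. An observed link ties two individuals together only while both of their counting conditions remain undecided. When the parameters force these ties to form at most one cycle per component, inference is polynomial. Otherwise the ties can encode every cubic graph, and inference is hard for every choice of counting conditions attaining the bounds.

Section 2 gives background, and Section 3 defines the language and its parameters. Sections 4 and 5 prove the two halves of the dichotomy. Section 6 draws the consequence for edge covers, Section 7 reviews earlier work, and Section 8 discusses what remains open.

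## 2 DL-Lite Bayesian networks, and counting complexity

We recall the model of [9]. A network has *primitive concepts* and *roles*, each with a rational probability, and an acyclic collection of *defined concepts*. A definition is a conjunction of concept names, negated primitive concepts, and formulas $\exists\mathsf r$ and $\exists\mathsf r^-$. The domain is given as a list of $N$ individuals. All groundings $\mathsf s(a)$ of primitive concepts and $\mathsf r(a,b)$ of roles are independent, each true with the probability attached to its symbol. The defined concepts are evaluated from these groundings, and $\mathsf r^-(b,a)$ is identified with $\mathsf r(a,b)$.

*Evidence* $\mathbf E$ is a set of assignments to groundings. It is *positive* if every assigned value is 1. Throughout the paper, assignments to defined concepts are positive, while those to primitive concepts and roles may be negative. *Inference* is the exact computation of $\mathbb P(\mathbf E)$.

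Hardness is with respect to polynomial-time Turing reductions. The counting exponential time hypothesis (#ETH) states that, for some $c>0$, the models of 3-CNF formulas with $n$ variables cannot be counted in time $O(2^{cn})$. We use two known facts about the number $\mathrm{pm}(G)$ of perfect matchings of a graph $G$:

- Computing it is #P-hard [13].
- Under #ETH, it cannot be computed in time $2^{o(n)}$ on graphs with $n$ vertices and $O(n)$ edges [6, Theorem 1.1].

A *pseudoforest* is a graph with at most one cycle in each component. We write $[P]$ for the indicator of a statement $P$, and $\delta_j(k)=[k=j]$. We take $0^0=1$.

## 3 Number restrictions and profiles

Let $A\subseteq\mathbb N=\{0,1,\dots\}$ be nonempty and either finite or cofinite, encoded as a union of intervals. We allow two new kinds of conjunct in definitions:

- $(\#\mathsf r\in A)$ holds of $a$ when $|\{b:\mathsf r(a,b)\}|\in A$;
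- $(\#\mathsf r^-\in A)$ holds of $b$ when $|\{a:\mathsf r(a,b)\}|\in A$.

The *height* of $A$ is $\max A$ if $A$ is finite. If $A$ is cofinite, it is the least $h$ with $\{h,h+1,\dots\}\subseteq A$. Thus $(\ge k\ \mathsf r)$, $(\le k\ \mathsf r)$ and $(=k\ \mathsf r)$ have height $k$, and $\exists\mathsf r$ has height 1. The height of a nonempty intersection is at most the larger of the two heights.

A *profile* is a tuple $(p,q,d,d')$ with $p,q\ge1$ and $d,d'\ge0$, whose entries may be infinite. A role $\mathsf r$ *obeys* the profile in an instance if:

- the conditions on $\mathsf r$ have height at most $p$, and those on $\mathsf r^-$ have height at most $q$;
- for each individual $a$, the evidence has at most $d$ assignments $\mathsf r(a,\cdot)=0$ and at most $d'$ assignments $\mathsf r(\cdot,a)=0$.

Positive assignments are never limited. The polynomial-time result of [9] concerns the profile $(1,1,0,0)$.

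Call a pair $(x,y)$ *void* if $\min(x,y)=0$, and *thin* if $\min(x,y)\le1$ or $x=y=2$. A profile is *light* if one of the following holds, and *heavy* otherwise:

- **(L1)** One of the pairs $(p-1,q-1)$ and $(d,d')$ is void, and the other is thin.
- **(L2)** Either $p\le2$ and $d'\le1$, or $q\le2$ and $d\le1$.

We will work with matrices. A *matrix instance* consists of a rational $\alpha\in[0,1]$, a finite or cofinite set for each row and each column, and some *pins*. A *positive* pin prescribes the value 1 for a cell, and a *negative* pin prescribes 0. The *value* of the instance is the probability that a matrix of independent Bernoulli($\alpha$) entries respects the pins and has each line sum in its set. (A *line* is a row or a column.) A line whose set is $\mathbb N$ is *unconstrained*.

**Proposition 1.** *In polynomial time one can either detect that $\mathbb P(\mathbf E)=0$, or write $\mathbb P(\mathbf E)$ as an explicit rational times the product of the values of one $N\times N$ matrix instance per role. The pins of an instance are the assignments to its role. If the role obeys $(p,q,d,d')$, the row sets have height at most $p$ and the column sets at most $q$.*

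*Proof.* As in [9], replace each true grounding of a defined concept by its conjuncts, visiting each grounding once. What remains are assignments to primitive concepts and roles, and counting conditions. Intersect the conditions that concern the same line of the same role. A contradictory assignment or an empty intersection gives probability zero. Otherwise the claim follows from the independence of the groundings. □

## 4 Tractable inferences

**Theorem 1.** *On instances in which every role obeys a light profile, inference takes time polynomial in the combined size of the network, the domain and the evidence.*

Consider one matrix instance. Call a line *settled* if its number of positive pins is at least the height of its set, and *open* otherwise. A settled line with a cofinite set imposes nothing on its unpinned cells. A settled line with a finite set either makes the value zero, which we detect at once, or forces its unpinned cells to be 0.

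The *residual graph* is the bipartite graph on the open rows and open columns whose edges are the pinned cells between them.

**Proposition 2.** *If the role obeys a light profile, then $\min(p,q)\le3$ and the residual graph is a pseudoforest.*

*Proof.* The first claim is immediate from (L1) and (L2). An open row has at most $p-1$ positive and $d$ negative pins. An open column has at most $q-1$ positive and $d'$ negative pins.

Under (L1), the void pair excludes one sign from the residual graph. The thin pair then makes it a union of stars or a graph of maximum degree two.

Under (L2), suppose $p\le2$ and $d'\le1$; the other case is symmetric. Charge each positive edge to its row and each negative edge to its column. No node is charged twice, so no component has more edges than nodes. □

**Proposition 3.** *Fix $h$, and consider matrix instances whose column sets have height at most $h$. The value can be computed in polynomial time when the residual graph is a pseudoforest. For any residual graph, it can be computed in time $(h+2)^N$ times a polynomial, where $N$ is the number of columns.*

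*Proof.* Let $U$ be the set of unpinned cells. Let $f_a(k)$ indicate that row $a$ meets its condition when exactly $k$ of its unpinned cells are 1, and define $g_b(k)$ likewise for column $b$. Up to the probability of the pins, the value is

$$\Psi=\mathbb E\Big[\prod_a f_a\Big(\sum_{b:(a,b)\in U}X_{ab}\Big)\prod_b g_b\Big(\sum_{a:(a,b)\in U}X_{ab}\Big)\Big].$$

We first express the column conditions through exponentials. For a settled column, $g_b(k)$ is $1^k$ or $0^k$. For an open column,

$$g_b(k)=g_b(h+1)+\sum_{j=0}^h\big(g_b(j)-g_b(h+1)\big)\delta_j(k).$$

By inverting a Vandermonde matrix, choose rationals $c_{j\ell}$ such that $\sum_{\ell=0}^h c_{j\ell}\ell^k=\delta_j(k)$ for $0\le j,k\le h$. Let $\varepsilon$ be an indeterminate. The expression

$$\varepsilon^{-j}\sum_{\ell=0}^h c_{j\ell}(\ell\varepsilon)^k$$

equals $\delta_j(k)$ for $k\le h$, and is a polynomial divisible by $\varepsilon$ for $k>h$. Hence there are Laurent polynomials $w_b(\zeta)$ in $\varepsilon$, indexed by $\zeta\in\Omega=\{1,0,\varepsilon,\dots,h\varepsilon\}$, such that $\sum_\zeta w_b(\zeta)\zeta^k$ is a polynomial in $\varepsilon$ with constant term $g_b(k)$, for every $k$.

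Substitute these sums into $\Psi$ and expand. The rows become independent, and $\Psi$ is the constant term of

$$\sum_\sigma\ \prod_{b\text{ open}}w_b(\sigma_b)\prod_aR_a(\sigma).\tag{1}$$

Here $\sigma$ ranges over the assignments of elements of $\Omega$ to the open columns, and each settled column has its fixed value 1 or 0. The row factor is

$$R_a(\sigma)=\sum_kf_a(k)\cdot\Big(\text{coefficient of }y^k\text{ in }\prod_{b:(a,b)\in U}(1-\alpha+\alpha\sigma_by)\Big).$$

Summing (1) term by term gives the exponential bound.

For a settled row, $R_a$ is either a constant or $\prod_{b:(a,b)\in U}(1-\alpha+\alpha\sigma_b)$. We absorb these factors into the weights $w_b$ and an overall constant.

For an open row, $R_a$ depends on $\sigma$ only through $\eta-\eta_a$. Here $\eta\in\mathbb N^\Omega$ counts the open columns of each value, and $\eta_a$ counts the residual neighbors of $a$ of each value. Fix one of the polynomially many vectors $\eta$. The factor of row $a$ is now a computable function $R_a(\eta_a)$, which we set to zero unless $\eta_a\le\eta$. Multiply each $w_b(\zeta)$ by an indeterminate $x_\zeta$ and sum over all $\sigma$. The contribution of $\eta$ to (1) is the coefficient of $x^\eta$ in this sum, and the sum factors over the components of the residual graph.

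In a component with a cycle, branch on the value of one column of the cycle. Delete this column, retaining its weight and shifting the arguments of its neighbors' factors. Only trees remain. An isolated row contributes its factor. Root every other tree at a column, and compute from the leaves

$$I_b(\zeta)=w_b(\zeta)\,x_\zeta\prod_{a\text{ child of }b}J_a(\zeta),$$

$$J_a(\zeta)=\sum_{\theta\in\mathbb N^\Omega}R_a(\theta+\mathbf 1_\zeta)\cdot\Big(\text{coefficient of }z^\theta\text{ in }\prod_{b\text{ child of }a}\ \sum_{\xi\in\Omega}z_\xi I_b(\xi)\Big).$$

Here the $z_\xi$ are further indeterminates and $\mathbf 1_\zeta$ is a unit vector. By induction, $I_b(\zeta)$ sums the subtree of $b$ given $\sigma_b=\zeta$, and $J_a(\zeta)$ sums the subtree of $a$ given that its parent has value $\zeta$. The tree contributes $\sum_\zeta I_{\mathrm{root}}(\zeta)$.

The number of indeterminates is constant, and all exponents are polynomially bounded. Every coefficient is a sum of at most exponentially many products of polynomially many factors. Each factor is $\alpha$, $1-\alpha$, or one of finitely many fixed rationals. So all coefficients have polynomial length. □

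Apply Proposition 3 with $h=3$ to each instance from Proposition 1, transposing it if necessary. By Proposition 2, this proves Theorem 1.

## 5 Hard inferences

Let $\mathbb B(A,B,\alpha)$ be the network

$$\mathsf s\equiv(\#\mathsf r\in A),\qquad \mathsf t\equiv(\#\mathsf r^-\in B),\qquad \mathbb P(\mathsf r)=\alpha .$$

**Theorem 2.** *Fix finite or cofinite sets $A,B$ of heights $p,q\ge1$, a rational $\alpha\in(0,1)$, and $d,d'$ such that $(p,q,d,d')$ is heavy. Inference in the fixed network $\mathbb B(A,B,\alpha)$, on instances that obey this profile, is #P-hard. Under #ETH it cannot be done in time $2^{o(N)}$.*

By Proposition 3, time $2^{O(N)}$ suffices for this network, so the last bound is tight. A heavy profile stays heavy when its infinite entries are replaced by 4. Theorems 1 and 2 therefore classify all profiles. Two cases deserve their own statement.

**Corollary 1.** *With positive evidence and heights up to $p,q\ge1$, inference is polynomial if $\min(p,q)\le2$ or $p=q=3$, and #P-hard otherwise.*

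**Corollary 2.** *In the language of [9], with the bounds $d,d'$ on negative role assignments, inference is polynomial if $\min(d,d')\le1$ or $d=d'=2$, and #P-hard otherwise.*

We prove Theorem 2 by reduction from counting perfect matchings. Every square matrix instance with row sets in $\{A,\mathbb N\}$ and column sets in $\{B,\mathbb N\}$ is an inference problem in $\mathbb B(A,B,\alpha)$, so we describe our queries as matrices. Transposition exchanges $(A,p,d)$ with $(B,q,d')$.

The starting point is a standard reduction, included to keep track of sizes.

**Proposition 4.** *From a graph $G_0$ with $m$ edges, an even number of vertices and no isolated vertex, one can build in polynomial time a loopless cubic multigraph $G$ with $O(m)$ vertices and an integer $k$ such that $\mathrm{pm}(G)=2^k\,\mathrm{pm}(G_0)$.*

*Proof.* Replace a vertex of degree at least four by a path $v',w,v''$, giving two of its edges to $v'$ and the others to $v''$. This preserves the number of perfect matchings. After at most $2m$ such steps, all degrees are at most three.

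The number of vertices is still even, so the number of missing half-edges is even. Pair them up. Attach each pair to a new vertex $u$, and join $u$ to the vertex $w$ of a new triangle $w,w_1,w_2$ whose edge $w_1w_2$ is doubled. The edge $uw$ is the only one leaving the triangle, so every perfect matching uses it. Each gadget therefore doubles the count. □

From now on, $G=(V,E)$ is a loopless cubic multigraph with $n$ vertices and $M=3n/2$ edges. Let $H=\{(v,e):v\in e\}\subseteq V\times E$ be its set of incidences.

**Proposition 5.** *After transposing the heavy profile if necessary, one can give signs to the elements of $H$ in polynomial time so that:*

- *each vertex has at most $p-1$ positive and $d$ negative incidences;*
- *each edge has at most $q-1$ positive and $d'$ negative incidences.*

*Proof.* Suppose one of the pairs $(p-1,q-1)$ and $(d,d')$ is not thin. After transposition it is at least $(3,2)$ in each coordinate, and we give all incidences the corresponding sign.

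Otherwise both pairs are thin. As (L1) fails, neither is void, so $p,q\ge2$ and $d,d'\ge1$. As (L2) fails, we have ($p\ge3$ or $d'\ge2$) and ($q\ge3$ or $d\ge2$).

Orient $G$ so that all in-degrees and out-degrees are 1 or 2. To do so, add a vertex adjacent to all others, take an Eulerian orientation, and delete the added vertex. Up to transposition, three cases remain.

- If $p\ge3$ and $d\ge2$, make each edge positive at its head and negative at its tail.
- If $p,q\ge3$, let each vertex choose one outgoing edge. Make the chosen incidences negative and all others positive. Each vertex has one negative incidence, and each edge has at most one.
- If $d,d'\ge2$, do the same with the signs exchanged. □

These signs will be the pins. The difficulty is that the unpinned cells connect nearly every row to nearly every column, so the probability is not a product of local terms over $G$. We handle this by varying the size of the domain.

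Put $\lambda=\alpha/(1-\alpha)$ and $\bar H=(V\times E)\setminus H$. Let $\varphi$ be the constant function 1 if $A$ is cofinite, and $\delta_1$ if $A$ is finite. Define $\psi$ from $B$ in the same way. For $0\le i\le n$ and $0\le j\le M$, set

$$w_{ij}=\sum_{\substack{S\subseteq V,\ |S|=i\\ T\subseteq E,\ |T|=j}}\ \sum_{X\subseteq\bar H\cap(S\times T)}\lambda^{|X|}\prod_{v\in S}\varphi(\deg_Xv)\prod_{e\in T}\psi(\deg_Xe).\tag{2}$$

**Proposition 6.** *All $w_{ij}$ can be computed in polynomial time from inference queries that obey the profile and have $N=O(n)$.*

*Proof.* Take the signs from Proposition 5. Let $s$ be the largest number of negative incidences at a vertex, and $s'$ the largest number at an edge. Put

$$\kappa=p-1+s-3,\qquad \kappa'=q-1+s'-2 .$$

Both are nonnegative and bounded by constants. Choose integers $n'$ and $M'$ with

$$\kappa'M\le n'\le\kappa'M+M,\qquad M_0\le M'\le M_0+n,$$

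where $M_0=\kappa n+p+n+\kappa'M$. Let $N=M+M'$, so that $N\ge n+n'$.

Index the columns by $E\sqcup E'$ and the rows by $V\sqcup V'\sqcup Z$, where $|E'|=M'$, $|V'|=n'$ and $|Z|=N-n-n'$. The lines in $V'$ and $E'$ are unconstrained. Impose $A$ on the rows in $V$ and $B$ on the columns in $E$, and place the following pins:

- Pin the cells of $H$ according to their signs.
- Give each row in $V$ another $\kappa$ pins in columns of $E'$, so that it has exactly $p-1$ positive and $s$ negative pins. Use each column of $E'$ at most once.
- Give each column in $E$ another $\kappa'$ pins in rows of $V'$, so that it has exactly $q-1$ positive and $s'$ negative pins. Use each row of $V'$ at most once.

These pins obey the profile. Indeed $s\le d$ and $s'\le d'$. A line of $V'$ or $E'$ receives at most one negative pin, and this happens only when $d,d'\ge1$.

The rows in $Z$ are there only to make the matrix square, so we want their unpinned cells to be 0. If $A$ is finite, impose $A$ on each of them and pin its first $p$ cells in $E'$ positively. This forces the remaining cells to be 0.

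If $A$ is cofinite, pin the first $p-1$ cells in $E'$ positively instead. A row in $Z$ then violates $A$ exactly when its unpinned cells are all 0. Let $P_k$ be the value of the instance in which $A$ is imposed on $k$ rows of $Z$ and the others are unconstrained. By symmetry, it does not matter which rows these are. By inclusion–exclusion, the desired probability is $\sum_k(-1)^k\binom{|Z|}{k}P_k$.

In both cases we obtain the probability that the pins are respected, the conditions on $V$ and $E$ hold, and the unpinned cells of $Z$ are 0. Conditioning on the set $X$ of ones in $\bar H$, this probability equals

$$K\sum_{X\subseteq\bar H}\lambda^{|X|}\prod_{v\in V}f(\deg_Xv)\prod_{e\in E}g(\deg_Xe).\tag{3}$$

Here $K>0$ is the probability that the pins are respected and that all unpinned cells of $Z$ and $V\times E$ are 0, which is a known product. Further, $f(k)$ is the probability that $p-1+k+Y\in A$, where $Y$ is binomial with parameters $\mu=M'-\kappa$ and $\alpha$. The function $g$ is defined likewise from $B$, $q$ and $n'-\kappa'$.

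By the definition of height, $\{k\in\mathbb N:p-1+k\in A\}$ is $\{1,2,\dots\}$ if $A$ is cofinite, and is $\{1\}$ or $\{0,1\}$ if $A$ is finite. In these three cases $f$ equals, respectively,

$$1-(1-\alpha)^\mu\delta_0,\qquad (1-\alpha)^\mu\big(\delta_1+\mu\lambda\,\delta_0\big),\qquad (1-\alpha)^\mu\big(\delta_1+(1+\mu\lambda)\delta_0\big).$$

So $f$ is a known nonzero multiple of $\varphi+t\delta_0$, where $t$ is an injective function of $M'$. In the same way, $g$ is a known nonzero multiple of $\psi+u\delta_0$, where $u$ is an injective function of $n'$.

Expanding the products shows that (3) is a known nonzero multiple of

$$\sum_{i,j}w_{ij}\,t^{\,n-i}u^{\,M-j}.$$

The $w_{ij}$ do not depend on $M'$ or $n'$. As these parameters vary, $(t,u)$ ranges over a grid of size $(n+1)\times(M+1)$. Interpolation gives all the coefficients. □

**Proposition 7.** *The numbers $w_{ij}$ determine $\mathrm{pm}(G)$ in polynomial time.*

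*Proof.* We distinguish three cases.

*Case 1: $\psi=1$.* Take $j=n/2$. For $T\subseteq E$, let $\deg_Tv$ be the number of edges of $T$ incident with $v$. Row $v$ has $j-\deg_Tv$ cells of $\bar H$ in the columns $T$. The rows in (2) can be summed independently, so

$$\sum_iw_{ij}z^i=\sum_{|T|=j}\ \prod_{v\in V}\big(1+z\,\gamma(\deg_Tv)\big),$$

where $\gamma(k)=(1+\lambda)^{j-k}$ if $\varphi=1$, and $\gamma(k)=\lambda(j-k)$ if $\varphi=\delta_1$. In both cases $\gamma(0)\ne0$ and $\gamma(1)\ne\gamma(0)$.

Set $z=-1/\gamma(0)$. Every $T$ that misses a vertex then contributes zero. A set of $n/2$ edges that misses no vertex is a perfect matching. The sum is therefore

$$\big(1-\gamma(1)/\gamma(0)\big)^n\,\mathrm{pm}(G).$$

*Case 2: $\varphi=1$ and $\psi=\delta_1$.* Now each column $e\in T$ selects one of its $i-|e\cap S|$ available cells, so

$$\sum_jw_{ij}z^j=\sum_{|S|=i}\ \prod_{e\in E}\big(1+z\lambda(i-|e\cap S|)\big).$$

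Let $\iota(S)$ be the number of edges with both ends in $S$. Since $G$ is cubic, $3i-2\iota(S)$ edges have exactly one end in $S$. For a positive integer $c$, set $z=-1/(\lambda(i+c))$ and multiply by $(i+c)^M$. We obtain

$$\sum_{|S|=i}\prod_{e\in E}(c+|e\cap S|)=c^{M-3i}(c+1)^{3i}\sum_{|S|=i}\Big(\frac{c(c+2)}{(c+1)^2}\Big)^{\iota(S)}.$$

The fractions are distinct for $c=1,\dots,M+1$. Interpolation thus gives the number of sets $S$ with each value of $(|S|,\iota(S))$. Finally, writing $V(T)$ for the set of ends of $T$,

$$\sum_{S\subseteq V}(-1)^{|S|}\binom{\iota(S)}{n/2}=\sum_{|T|=n/2}\ \sum_{S\supseteq V(T)}(-1)^{|S|}=\mathrm{pm}(G).$$

The last equality holds because the inner sum vanishes unless $V(T)=V$, and $n$ is even.

*Case 3: $\varphi=\psi=\delta_1$.* Regard $H$ and $\bar H$ as bipartite graphs, and let $m_i$ count matchings of size $i$. Then $w_{ii}=\lambda^im_i(\bar H)$. Inclusion–exclusion over the edges of $\bar H$, as in the complement formula for rook numbers [11], gives

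$$m_i(H)=\sum_{k=0}^i(-1)^k\,m_k(\bar H)\binom{n-k}{i-k}\binom{M-k}{i-k}(i-k)!\,.$$

A matching of $H$ lets each vertex of $G$ choose at most one incident edge, with no edge chosen by both of its ends. Apply inclusion–exclusion to the edges chosen by both ends. Such edges necessarily form a matching $P$ of $G$, so

$$\sum_im_i(H)z^i=\sum_{P\text{ matching of }G}(-z^2)^{|P|}(1+3z)^{n-2|P|}.$$

At $z=-1/3$, this equals $(-1/9)^{n/2}\,\mathrm{pm}(G)$. □

Propositions 4, 6 and 7 compute the number of perfect matchings of a graph with $m$ edges from polynomially many inferences over domains of size $O(m)$. Both claims of Theorem 2 now follow from the facts quoted in Section 2.

The #P-hardness persists for conditional queries $\mathbb P(Q\mid\mathbf E)$ in which $Q$ is a single assignment and $\mathbb P(\mathbf E)>0$. Indeed, the chain rule recovers the probability of the evidence from such queries, stopping at the first zero, and subsets of the evidence obey the same profile.

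## 6 Counting edge covers

The algorithm of [9] counts weighted edge covers in graphs assembled from complete bipartite pieces. Our results show how little of this completeness can be given up. For a graph $\Gamma$, let $\mathcal Z(\Gamma,\lambda)=\sum_C\lambda^{|C|}$, where $C$ ranges over the edge covers of $\Gamma$.

**Theorem 3.** *Fix a rational $\lambda>0$. The value $\mathcal Z(K_{a,b}-H,\lambda)$ can be computed in polynomial time when the deleted edges $H$ form a pseudoforest, in particular when $H$ has maximum degree two. Computing it is #P-hard when $H$ has degree at most three on one side and at most two on the other.*

*Proof.* Put $\alpha=\lambda/(1+\lambda)$. Pin $H$ negatively in an $a\times b$ matrix, and give every line the set $\{1,2,\dots\}$. The value of this instance is $(1-\alpha)^{ab}\mathcal Z(K_{a,b}-H,\lambda)$, and its residual graph is $H$. Proposition 3 gives the first claim.

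For the second, take the queries of Proposition 6 for $A=B=\{1,2,\dots\}$ and the profile $(1,1,3,2)$. Here $\kappa=\kappa'=0$, so the only pins are the negative pins on $H$. Suppose a query has $x$ unconstrained rows and $y$ unconstrained columns. None of these lines meets $H$. Classifying matrices by which of these lines are entirely zero, the value of the query is

$$(1-\alpha)^{N^2}\sum_{i,j}\binom xi\binom yj\,\mathcal Z(K_{N-i,N-j}-H,\lambda).$$

Hence an oracle for $\mathcal Z$ answers every query. □

## 7 Related work

The closest work is [9], together with its later treatment by Cozman and Mauá [5]. We take from it the model and the unfolding in Proposition 1. We also build on its observation that a true role grounding discharges the existential conditions at both of its ends. Settled lines generalize this observation.

Van den Broeck and Davis [16] showed that binary evidence makes lifted inference #P-hard in general. Tractability is known for evidence of bounded Boolean rank [15]. Kůla et al. [7] proved it for evidence of bounded treewidth and any fixed two-variable sentence with counting quantifiers, building on the liftability of such sentences [8]; see [12] for recent algorithms without binary evidence. The dynamic program in Proposition 3 is in the spirit of [7]. Theorem 1, however, allows positive evidence of arbitrary treewidth and rank, takes the network as input, and allows unbounded numbers on one side of a role when the other side is at most two.

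Miller and Harrison [10] count 0/1 matrices with given margins in polynomial time when the column sums are bounded and no cell is pinned. A recent preprint [18] classifies the complexity of counting matrices whose margins are part of the input. In Theorem 2 the row and column conditions are fixed, and all the hardness comes from a bounded number of pins per constrained line.

Counting edge covers was known to be #P-hard on bipartite graphs with degrees two and three [4, 1]. Theorem 3 proves hardness for bipartite complements of graphs with these degree bounds.

Several of our tools are classical. Interpolation by adding vertices goes back to Valiant [14]. The expansion in $\varepsilon$ is the device of approximate tensor decomposition [3]. It extends the use of negative weights to eliminate existential quantifiers [17].

## 8 Extensions, and conclusion

Our classification concerns exact inference and worst cases within each profile. A particular network with a heavy profile may still be easy, for instance if its large restrictions occur only in unsatisfiable concepts. The reductions rely on interpolation, so they say nothing against approximation schemes.

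Two extensions remain open. One is to periodic conditions such as parity, which have no finite height and for which special probabilities such as $1/2$ may behave differently. The other is to relationships of higher arity, where a single observed tuple ties together three or more individuals.

Within these limits the boundary is exact. With positive evidence, the polynomial-time inference of [9] extends to all number restrictions up to three on roles and their inverses. Unless $\mathsf{FP}=\#\mathsf P$, it does not extend to four on a role together with three on its inverse.
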